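# Quick to Decode, Easy to Unmask: A Tight Trade-off Between Decoding Work and Anonymity for Multi-Bit LLM Watermarks with Ideal Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bit watermark hides an account identifier in LLM output, and only the key holder is supposed to read it. We prove that this secrecy must be paid for in decoding work. We use the ideal-key model, in which every context has an independent key and every account has one fixed identifier out of $N$. The attacker is computationally unbounded, knows the base model and the prompt, and queries $n$ random accounts at prefixes of its choice.

Suppose that some decoder, however adaptive, identifies authors after reading $Q$ bits of the key. Then the attacker can narrow the author of a text down to $O(NQ/n)$ candidates without the key. The constant depends on the error probability, the strength of the bias, and the number of times one context is watermarked. For high-entropy text without repeated contexts, we construct schemes that match the bound up to a constant factor when $Q$ exceeds $\log N$ by a $\operatorname{poly}(\log\log N)$ factor and $Q\le n\ll N$. In this model, anonymity against $n$ accounts therefore requires $\Omega(n)$ decoding work. Samples can replace log-probabilities in the attack. If all identifiers are secret, $O(Q\log N)$ accounts and $O(\log N)$ texts of a suspect suffice to recognize that suspect's further texts.

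## 1 Introduction

A provider can watermark the output of its language model by favoring a keyed set of tokens at every step (Kirchenbauer et al., 2023). Multi-bit schemes let this set depend on the requesting account, so that a text can be traced to its author (Fernandez et al., 2023; Yoo et al., 2024; Qu et al., 2025; Xu et al., 2026). Users who accept this expect that only the provider can do the tracing.

Batorski et al. (2026) showed that accounts leak information about each other. In five published schemes, the green lists of a few accounts determine those of other accounts, which lets an attacker rewrite a text under a chosen identifier. Their attack is adapted to each scheme. They name three ways to cut off the leak: keying each account separately, hiding the identifiers, and withholding log-probabilities.

Separate keys do remove the leak, but the obvious decoder must then try all $N$ keys, which is too slow for a large service (Cohen et al., 2025). Fast schemes share structure among accounts, and this shared structure is what the attack exploits. We ask whether the connection is necessary. Can a scheme be fast to decode while a coalition's own accounts tell it nothing about who wrote a text?

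In the ideal-key model it cannot, and we determine the size of the leak. The attack is the same for every scheme. It scores the anonymous text under the attacker's own accounts and ranks the identifiers by posterior probability. The provider's decoder appears only in the analysis, where its existence forces the ranking to be good.

Our contributions are the following. All of them concern the model of Section 3, with fixed identifiers, independent keys per context, and a computationally unbounded attacker who knows the prompt.

- **An anonymity bound for adaptive decoders.** If a decoder reads $Q$ key bits, then $n$ accounts reduce the candidate authors to $O(NQ/n)$ (Theorem 1). This holds when the bias and the reuse of contexts are bounded. For an arbitrary sampling rule that marks each context once, it holds with an extra factor polynomial in the text length and vocabulary size.
- **Exact identification for vote counters.** If the decoder reads each context without regard to the others, then $O(Q)$ accounts identify the author (Theorem 2).
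- **Hidden identifiers and sample access.** With no known identifier, $O(Q\log N)$ accounts and $O(\log N)$ texts of a suspect suffice to recognize that suspect (Theorem 3). None of the attacks needs log-probabilities.
- **A matching scheme.** For high-entropy text without repeated contexts, the bound $NQ/n$ is optimal up to a constant factor in the range given in Theorem 4.

## 2 Related Work

**Multi-bit watermarks.** MPAC (Yoo et al., 2024), RSBH (Qu et al., 2025) and XMark (Xu et al., 2026) avoid enumerating messages by assigning tokens to parts of the message. Li et al. (2026) determine the number of tokens needed for attribution with independent keys, without collusion. Cohen et al. (2025), Christ and Gunn (2024) and Lin et al. (2026) construct cryptographic schemes. These use fresh randomness or correlate the keys of different contexts, and they lie outside our model.

**Attacks and privacy.** Watermark stealing estimates a zero-bit green list from queries (Jovanović et al., 2024). We take from Batorski et al. (2026) the threat model of colluding accounts under one key and the ideal-key model. They study writing an identifier, and we study reading one. Aremu et al. (2026) show experimentally that an observer without keys can learn to recognize the sources of watermarked texts in multi-key deployments. Han and Hashimoto (2026) study privacy for watermarks that are used to estimate the watermarked share of a pool of texts. We know of no earlier theorem that bounds anonymity in terms of decoding work for a general class of watermarks.

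**Private identification.** A similar tension is known for RFID tags. Key trees make identification logarithmic (Molnar and Wagner, 2004), but compromised tags then shrink the anonymity sets of other tags (Avoine et al., 2005; Buttyán et al., 2006). Damgård and Pedersen (2008) study the trade-off between privacy and reader efficiency for symmetric-key protocols. The scheme of Theorem 4 adapts the key-tree idea to noisy tokens.

**Inference with little communication.** Our decoder is a blackboard protocol in which each party holds the key of one context. Independent keys per account give a hide-and-seek problem, for which lower bounds linear in $N$ are known (Shamir, 2014; Braverman et al., 2016). Dagan and Shamir (2018) extend them to weak, nearly uncorrelated perturbations. We place no condition on the correlations between accounts. The chain-rule argument in Lemma 1 is a standard device, used in authentication (Maurer, 2000), impersonation (Naor and Rothblum, 2006) and correlation rounding (Raghavendra and Tan, 2012). It does not apply directly to a decoder whose reads depend on the author. The main new step is a stopping argument that handles this dependence.

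## 3 Method

**Watermarks.** The identifiers are $\mathcal M=\{0,1\}^L$, and $N=2^L$. A text $y$ consists of a prompt and at most $T$ generated tokens from a vocabulary $\mathcal V$. The prompt is drawn independently of the key and the author. The prefix $y_{<t}$ determines a context $c_t$ and whether position $t$ is *marked*. An unmarked token is drawn from the base model. A marked token is drawn from $\Phi(\cdot\mid y_{<t},K_{c_t},m)$, where $\Phi$ is any public rule, $K_c$ is the key of context $c$, and $m$ is the author's identifier.

Let $C(y)$ be the set of contexts of marked positions. For a key value $k$, put

$$u_{m,c}(k)=\prod_{t\text{ marked},\ c_t=c}\Phi(y_t\mid y_{<t},k,m).$$

We make three assumptions.

- **(A1) Ideal key.** The $K_c$ are independent, each with a public law $\mu$ on a finite set.
- **(A2) Symmetric accounts.** The mean $\bar u_c=\mathbb E_{k\sim\mu}u_{m,c}(k)$ does not depend on $m$. This holds, for example, whenever the green lists of all identifiers have the same law.
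- **(A3) Bounded tilt.** Fix $0\le b\le1\le B$. A text is *regular* if $f_{m,c}:=u_{m,c}/\bar u_c$ takes values in $[b,B]$ for all $m$ and $c$. Irregular texts are counted in the error $\eta$ below.

For $\varepsilon\in(0,1)$ we write

$$\beta=\max(b,\varepsilon/T),\qquad \Gamma=B/\beta .$$

If $\Phi$ adds $\delta$ to the logits of a green list and no context is marked more than $r$ times, every text is regular with $\Gamma\le e^{4\delta r}$. If $\Phi$ is arbitrary and no context is marked twice, we may take $\Gamma=T^2|\mathcal V|/\varepsilon^2$ after adding $\varepsilon$ to $\eta$ (Appendix A).

**Decoders.** The decoder sees $y$ and asks at most $Q\ge1$ yes/no questions, each about the key of a single context. It may choose them adaptively and return to a context at any time. Its other computation is free. A decoder that makes $H$ calls to an ideal hash with $w$ output bits, each with a context among its inputs, has $Q\le wH$.

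The author $m$ is uniform on $\mathcal M$. Let $\eta$ bound the probability that the text is irregular or the decoder fails to output $m$. We call the decoder *local* if, for each $y$, there are partitions $\mathcal Z_c$ of the key values with $\prod_c|\mathcal Z_c|\le2^Q$ such that the output depends on $K$ only through the cells that contain the $K_c$.

**Attacker.** The attacker knows the scheme and the base model and sees $y$. It controls $n$ accounts whose identifiers $M=(m^{(1)},\dots,m^{(n)})$ are uniform and independent of everything else. It can query these accounts at prefixes of its choice. It knows $M$, except in Theorem 3. It never sees the key and cannot call the decoder. Its computation is unrestricted.

### 3.1 Attack

**Scoring the text.** For each account $i$ and each context $c\in C(y)$, the attacker draws one coin $\xi_{i,c}$ with

$$\Pr[\xi_{i,c}=1\mid K,y,M]=\frac{f_{m^{(i)},c}(K_c)}{2B}.\tag{1}$$

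The coins are conditionally independent. To draw them, it suffices to know the probability that account $i$ assigns to each observed token. They can also be drawn exactly from sampled tokens (Appendix A).

**Ranking the identifiers.** The attacker computes the posterior of $m$ given $y$, $M$ and the coins, and lists the most probable identifiers. On an irregular text it returns the empty list. No list of the same size computed from this information is more likely to contain $m$.

### 3.2 Guarantees

**Theorem 1 (Anonymity bound).** *Assume (A1)–(A3), and suppose that some decoder asks at most $Q$ questions and has error at most $\eta$. For $n\le N$ and $\varepsilon\in(0,1)$, put*

$$A=\frac{\Gamma^2}{\varepsilon^3}\cdot\frac{NQ}{n}.$$

*Then the $\lfloor A\rfloor$ most probable identifiers include the author with probability at least $1-\eta-4\varepsilon$.*

The proof runs the decoder on a surrogate key drawn from the coins. A read that does not depend on the author is simulated well, because $n$ exchangeable accounts cannot each reveal much new information about $Q$ bits. An adaptive decoder can tailor its reads to the author, but only as far as its transcript has already singled the author out. We stop when the transcript has raised the author's probability by a factor $R$. Until then, the simulation error is at most about $RQ/n$. We can therefore take $R$ of order $n/Q$, and the attacker gains the same factor. The proof is given in Appendices B and C.

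Local decoders do not tailor their reads, and the simulation runs to the end.

**Theorem 2 (Local decoders).** *Assume (A1)–(A3), and suppose that a local decoder with parameter $Q$ has error at most $\eta$. Then the most probable identifier is the author with probability at least $1-\eta-\sqrt{BQ/n}$.*

**Hidden identifiers.** Now suppose that the attacker knows no identifier, including its own. It receives $s$ independently generated texts of a uniformly random suspect. It then receives a challenge text, written either by the suspect or by an independent uniform author, and accepts or rejects it. Its *advantage* is the probability of accepting in the first case minus that in the second.

**Theorem 3 (Recognizing a suspect).** *Under the assumptions of Theorem 1 on the scheme and decoder, suppose that $\lceil\Gamma^2Q/\varepsilon^4\rceil\le N$. An attacker who knows no identifiers achieves advantage at least $1-\eta-11\varepsilon$, using $s=\lceil\varepsilon^{-2}\ln(4N/\varepsilon)\rceil$ texts of the suspect and $O(\Gamma^2QL/\varepsilon^6)$ accounts.*

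The proof is given in Appendix D.

**A matching scheme.** For $\delta>0$ and $\eta\in(0,1)$, put

$$\Delta=\frac{1-e^{-\delta}}8,\qquad h=\frac{\ln(4/\eta)}{4\Delta},\qquad \kappa=\frac{8(h+1)}{\Delta\eta}.$$

**Theorem 4 (Tightness).** *Suppose that the base model never gives a token probability above $1/2$, that no context repeats within a text, and that texts have exactly $T\ge16L\Delta^{-2}\ln(4L/\eta)$ generated tokens. Let $\varepsilon\in(0,1)$, and let $Q$ and $n$ be integers with*

$$\max\{2\kappa,\ 2T(\lceil\log_2 2L\rceil+2)\}\le Q\le n\le\varepsilon N.$$

*Then there is a green-list scheme with additive bias $\delta$ that has the following properties.*

1. *It satisfies (A1)–(A3) with $\Gamma\le e^{4\delta}$.*
2. *It has a decoder that asks at most $Q$ questions and has error at most $\eta$.*
3. *For every attacker with $n$ accounts and full access to their distributions, a list of at most $\frac{\varepsilon^2}{8\kappa}\cdot\frac{NQ}{n}$ identifiers contains the author with probability at most $2\varepsilon$.*

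The construction is given in Appendix E. For fixed $\delta,\eta,\varepsilon$, it allows $T=O(L\log L)$ and any $Q$ from $O(L\log^2L)$ up to $n$. In this setting, Theorems 1 and 4 show that the largest anonymity set a provider can guarantee has size $\Theta(NQ/n)$.

## 4 Consequences

**Separate keys cannot be made fast.** Suppose that $\eta\le1/10$, and that no attacker with $n\le N$ accounts can find a list of $N/4$ identifiers that contains the author with probability at least $1/2$. Guessing achieves $1/4$. Theorem 1 with $\varepsilon=1/10$ gives

$$Q>\frac{n}{4000\,\Gamma^2}.$$

Independent green lists per account meet this requirement for $n\le N/10$, and exhaustive search decodes them with $Q\le NT$. For constant $\Gamma$, every scheme in our model that meets it at $n=N/10$ needs $Q=\Omega(N)$. Doubling the coalition therefore halves the best possible anonymity set unless the provider doubles its decoding work.

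**Coding does not protect a vote counter.** A decoder is local if it first computes a fixed label for each token and then works only with the labels. MPAC reads a position and a color, so $Q\le T\lceil\log_2 2L\rceil$. XMark reads two quarter labels, so $Q\le4T$. With ideal keys and bounded reuse of contexts, Theorem 2 applies to these schemes whatever code is used on top of the labels. For MPAC itself, the structure found by Batorski et al. (2026) needs far fewer accounts than our general bound.

**The other two remedies.** Hiding identifiers raises our bound on the number of accounts by a factor $O(L)$ at fixed error, and the attacker then needs $O(L)$ texts of the suspect. Withholding log-probabilities raises the number of queries but not the number of accounts.

## 5 Conclusion

With ideal keys, fixed identifiers and bounded tilt, a decoder that reads $Q$ key bits leaks about $\log_2(n/Q)$ bits of the author's identity to $n$ colluding accounts. The schemes of Theorem 4 leak no more, up to an additive constant. Some leakage between accounts is thus a necessary cost of fast decoding in this model. A provider that wants both speed and anonymity must leave the model, for example by encrypting the identifier with fresh randomness in every response.

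## Limitations

The attacks are information-theoretic. Computing the posterior can take exponential time, and we report no experiments. The constants are large at practical values of $\delta$. If a scheme expands a short per-context seed with a concrete pseudorandom generator, our theorems say nothing about efficient attackers. If that generator is idealized as part of $K_c$, its output bits count toward $Q$.

The attacker needs the prompt, the base model and queries at chosen prefixes. The theorems do not cover identifiers that change between responses, keys that are correlated across contexts, or questions that involve several contexts at once. The bound on $\Gamma$ grows exponentially with the number of times a context is marked. It is therefore weak for one-token contexts unless repetitions are left unmarked.

We draw identifiers independently. Requiring them to be distinct changes each probability by at most $v^2/(2N)$, where $v$ is the number of accounts involved. For adaptive decoders, we do not know whether one text of the suspect suffices in Theorem 3. We make no claim about framing.

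## Ethics Statement

These results describe how an outsider could learn who generated a text. They are mathematical, and no service or user was involved. Providers should not promise that an embedded identifier is private merely because the key is secret.

## References

- Aremu, Zhang and Lukas. 2026. Watermarking should be treated as a monitoring primitive. arXiv:2605.13095.
- Avoine, Dysli and Oechslin. 2005. Reducing time complexity in RFID systems. *SAC*.
- Batorski, Spurek and Swoboda. 2026. Pin it on anyone: Certified targeted displacement of multi-bit LLM watermarks without the key. arXiv:2610.18359.
- Braverman, Garg, Ma, Nguyen and Woodruff. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Buttyán, Holczer and Vajda. 2006. Optimal key-trees for tree-based private authentication. *PET*.
- Christ and Gunn. 2024. Pseudorandom error-correcting codes. *CRYPTO*.
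- Cohen, Hoover and Schoenbach. 2025. Watermarking language models for many adaptive users. *IEEE S&P*.
- Dagan and Shamir. 2018. Detecting correlations with little memory and communication. *COLT*.
- Damgård and Pedersen. 2008. RFID security: Tradeoffs between security and efficiency. *CT-RSA*.
- Fernandez, Chaffin, Tit, Chappelier and Furon. 2023. Three bricks to consolidate watermarks for large language models. *WIFS*.
- Han and Hashimoto. 2026. Reconciling privacy with provenance for language model watermarks. arXiv:2611.06100.
- Huber. 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*.
- Jovanović, Staab and Vechev. 2024. Watermark stealing in large language models. *ICML*.
- Kirchenbauer, Geiping, Wen, Katz, Miers and Goldstein. 2023. A watermark for large language models. *ICML*.
- Li, Gao, Feng, Jiang, Sui and Hu. 2026. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003.
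- Lin, Shahabi and Song. 2026. Unforgeable watermarks for language models via robust signatures. arXiv:2602.15323.
- Maurer. 2000. Authentication theory and hypothesis testing. *IEEE Transactions on Information Theory*.
- Molnar and Wagner. 2004. Privacy and security in library RFID: Issues, practices, and architectures. *CCS*.
- Naor and Rothblum. 2006. Learning to impersonate. *ICML*.
- Qu et al. 2025. Provably robust multi-bit watermarking for AI-generated text. *USENIX Security*.
- Raghavendra and Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Shamir. 2014. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.
- Wald. 1945. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*.
- Xu, Hu, Kotevska and Zhang. 2026. XMark: Reliable multi-bit watermarking for LLM-generated texts. arXiv:2604.05242.
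- Yoo, Ahn and Kwak. 2024. Advancing beyond identification: Multi-bit watermark for large language models. *NAACL*.

## A Conditional laws, tilt bounds and coins

Entropies and divergences are in nats. We assume that $\mu$ has full support.

**Conditioning on the text.** Given $m$, the probability of $(y,K)$ is $\prod_c\mu(K_c)u_{m,c}(K_c)$ times a factor that depends only on $y$. By (A2), $m$ is uniform given $y$. Given $(y,m)$, the keys are independent with laws

$$P_{m,c}(k)=f_{m,c}(k)\,\mu(k).\tag{2}$$

For $c\notin C(y)$ we have $f_{m,c}\equiv1$.

**Additive bias.** Each marked token has its base probability multiplied by a factor in $[e^{-\delta},e^{\delta}]$. If a context is marked at most $r$ times, then $u_{m,c}$ and $\bar u_c$ both lie within a factor $e^{\delta r}$ of the same product of base probabilities. We may therefore take $b=e^{-2\delta r}$ and $B=e^{2\delta r}$.

**Arbitrary rules.** Suppose that no context is marked twice. Given the prefix, a marked token $y_t$ is drawn from the key-averaged law, whose value at $y_t$ is $\bar u_{c_t}$. Hence $\bar u_{c_t}<\varepsilon/(T|\mathcal V|)$ has probability at most $\varepsilon/T$. Since $u_{m,c}\le1$, the text is regular for $b=0$ and $B=T|\mathcal V|/\varepsilon$, except with probability $\varepsilon$.

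**Coins.** The number $\bar u_c$ is a public function of $y$. Log-probabilities give $u:=u_{m^{(i)},c}(K_c)$, and hence the coin (1).

With sample access, the attacker queries account $i$ once at each marked prefix with context $c$ and checks whether all answers match $y$. This produces a coin of probability $u$. We need one of probability $\lambda u\le1/2$, where $\lambda=1/(2B\bar u_c)$. If $\lambda\le1$, thinning suffices. For $\lambda>1$, Huber (2016) gives an algorithm that turns coins of unknown probability $u$ into one coin of probability exactly $\lambda u$. It uses at most $9.5\lambda/\gamma$ coins in expectation whenever $\lambda u\le1-\gamma$ for a known $\gamma\in(0,1)$. We take $\gamma=1/2$. Neither method uses the identifier $m^{(i)}$.

## B Simulating the key of one context

Fix a regular text and a context, and omit the subscript $c$. Draw $j$ uniformly from $\{0,\dots,n-1\}$. Let $\ell(\xi\mid k)$ be the probability that the first $j$ coins equal $\xi$ when the key is $k$. The attacker draws a *surrogate key* from

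$$\mu(k\mid\xi)\propto\mu(k)\,\ell(\xi\mid k).$$

When the author is $m$, the true key has law $P_m$. Given $(m,M,j)$, the surrogate key then has law

$$\hat P_m(S)=\sum_{k,\xi}P_m(k)\,\ell(\xi\mid k)\,\mu(S\mid\xi).$$

Note that $P_m(S)>0$ implies $\hat P_m(S)>0$. Put

$$\varphi(s,t)=s\ln(s/t)-s+t\ge0,\qquad \Psi(S)=\varphi\bigl(P_m(S),\hat P_m(S)\bigr),$$

with $\varphi(0,t)=t$. The function $\varphi$ is homogeneous of degree one. The divergence between two distributions is the sum of $\varphi$ over their outcomes.

**Lemma 1.** *Let $\mathcal Z$ be a fixed partition of the key values, with entropy $H_\mu(\mathcal Z)$ under $\mu$. For independent uniform $m$, $M$ and $j$,*

$$\mathbb E\sum_{S\in\mathcal Z}\Psi(S)\le\frac{2B}{n}H_\mu(\mathcal Z).$$

*Proof.*

**Step 1: share the entropy among the accounts.** Consider an auxiliary experiment in which the key $k$ is drawn from $\mu$. Let $Z$ be its cell, and draw all $n$ coins by (1). The chain rule gives

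$$\sum_{j=0}^{n-1}I(Z;\xi_{j+1}\mid\xi_{\le j},M)=I(Z;\xi_{\le n}\mid M)\le H_\mu(\mathcal Z).\tag{3}$$

**Step 2: let the next account play the author.** Fix $j$ and $M$, and set $m=m^{(j+1)}$. Let $\rho$ be the law of $(\xi_{\le j},\xi_{j+1},Z)$. Let $\hat\rho$ be the law obtained by redrawing $Z$ from its conditional law given $\xi_{\le j}$ alone. Then

$$\mathrm{KL}(\rho\,\|\,\hat\rho)=I(Z;\xi_{j+1}\mid\xi_{\le j}).$$

Given $k$, the coin $\xi_{j+1}$ has probability $f_m(k)/(2B)$ and is independent of the earlier coins. Therefore

$$\rho(\xi_{j+1}=1,Z=S)=\frac{P_m(S)}{2B},\qquad \hat\rho(\xi_{j+1}=1,Z=S)=\frac{\hat P_m(S)}{2B}.$$

Pass to the marginal laws of $(\xi_{j+1},Z)$ and drop the nonnegative terms with $\xi_{j+1}=0$. This gives

$$\frac1{2B}\sum_{S\in\mathcal Z}\Psi(S)\le I(Z;\xi_{j+1}\mid\xi_{\le j}).$$

**Step 3: average.** The left side depends only on the first $j$ identifiers and on $m$. Its mean is the same whether $m$ is $m^{(j+1)}$ or an independent uniform identifier. Average over $M$ and $j$, and apply (3). ∎

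## C Proofs of Theorems 1 and 2

By fixing its best random seed, we may assume that the decoder is deterministic. Fix a regular text $y$, and let $\eta_y$ be the decoder's error given $y$. All probabilities below are conditional on $y$.

The attacker draws one $j$ and then a surrogate key at every context, as in Appendix B. Outside $C(y)$ it draws from $\mu$. Given $(m,M,j)$, the true key has law $P_m=\bigotimes_cP_{m,c}$ by (2), and the surrogate key has law $\hat P_m=\bigotimes_c\hat P_{m,c}$. We write $\Psi_c$ for the function $\Psi$ at context $c$.

### C.1 Proof of Theorem 1

Put

$$R=\frac{\varepsilon^2n}{\Gamma^2Q},\qquad\text{so that}\qquad A=\frac N{\varepsilon R}.$$

If $R\le1$, then $A\ge N$ and there is nothing to prove. Assume $R>1$. Since $n\le N$, we also have $R/N\le\varepsilon$. We construct a list of size at most $A$ from the surrogate key. The posterior ranking does at least as well.

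**Step 1: describe the decision tree.** The decoder is a binary tree of depth at most $Q$. Each question concerns one context, so the keys that reach a node $\tau$ form a product set $\prod_cS_c(\tau)$. We delete nodes for which this set is empty. Write

$$P_m(\tau)=\prod_cP_{m,c}(S_c(\tau)),\qquad \bar P(\tau)=\frac1N\sum_{m'}P_{m'}(\tau).$$

Let $P_{m,-c}(\tau)$ be the product with the factor for $c$ omitted, and let $\bar P_{-c}(\tau)$ be its average over identifiers. Under the true key and a uniform author, the decoder's path has law $\bar P$.

**Step 2: define the list and the stopping rule.** Call a node $\tau$

- *$m$-heavy* if $P_m(\tau)>R\,\bar P(\tau)$, and
- *$m$-faint* if $P_{m,c}(S_c(\tau))<\beta\,\mu(S_c(\tau))$ for some $c$.

Let $W(\tau)$ be the set of identifiers for which $\tau$ or one of its ancestors is heavy. This set grows along every path and is empty at the root. The attacker runs the decoder on the surrogate key. It outputs $W(\tau)$ for the last node $\tau$ on the path with $|W(\tau)|\le A$. This requires no knowledge of the author.

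For the analysis, let $\tau_m$ be the first node on a path that is $m$-heavy, $m$-faint or a leaf. Let $E_m$ be the event that $\tau_m$ is $m$-heavy and $|W(\tau_m)|\le A$. This event is determined by $\tau_m$. If it holds on the surrogate path, the list contains $m$.

**Step 3: show that $E_m$ is likely under the true key.** Besides a decoding error, we bound three bad events.

First, the leaf may output $m$ without being $m$-heavy. The probability of this is at most

$$\frac1N\sum_m\ \sum_{\tau\text{ outputs }m}R\,\bar P(\tau)\le\frac RN\le\varepsilon .$$

Second, the path may contain an $m$-faint node. If $\beta=b$, there are no such nodes. Otherwise $\beta=\varepsilon/T$, and only a context $c\in C(y)$ can cause faintness. The earliest nodes that are faint at $c$ describe disjoint sets of keys. Their total probability is therefore at most

$$\beta\sum_\tau P_{m,-c}(\tau)\,\mu(S_c(\tau))\le\beta .$$

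Summing over at most $T$ contexts gives $\varepsilon$.

Third, the leaf may have $|W|>A$. For each $m'$, the earliest $m'$-heavy nodes describe disjoint sets of keys, and each satisfies $\bar P(\tau)<P_{m'}(\tau)/R$. Hence $\bar P(m'\in W(\text{leaf}))\le1/R$, and the mean of $|W(\text{leaf})|$ is at most $N/R$. By Markov's inequality, the third event has probability at most $\varepsilon$.

If the decoder is correct and none of these events occurs, then $\tau_m$ is the first $m$-heavy node on the path and $E_m$ holds. Thus

$$\mathbb E_m\,P_m(E_m)\ge1-\eta_y-3\varepsilon.\tag{4}$$

**Step 4: expand the divergence up to the stopping node.** Fix $(m,M,j)$. Let $\mathcal D$ be the divergence of the law of $\tau_m$ under $P_m$ from its law under $\hat P_m$. Suppose that an internal node $\tau$ asks about $c$ and splits $S=S_c(\tau)$ into $S^0$ and $S^1$. Put

$$D(\tau)=\Psi_c(S^0)+\Psi_c(S^1)-\Psi_c(S).$$

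The linear terms of $\varphi$ cancel. Thus $D(\tau)$ equals $P_{m,c}(S)$ times the divergence between the two conditional laws of the answer, and $D(\tau)\ge0$. It vanishes if $c\notin C(y)$. The chain rule gives

$$\mathcal D=\sum_{c\in C(y)}\ \sum_{\substack{\tau\text{ asks about }c\\ \tau\text{ strictly before stopping}}}P_{m,-c}(\tau)\,D(\tau).\tag{5}$$

**Step 5: remove the author from the weights.** A node in (5) is neither $m$-faint nor $m$-heavy. With $S=S_c(\tau)$, these two facts and $f_{m',c}\le B$ give

$$\beta\,\mu(S)\,P_{m,-c}(\tau)\le P_m(\tau)\le R\,\bar P(\tau)\le RB\,\mu(S)\,\bar P_{-c}(\tau).$$

Hence $P_{m,-c}(\tau)\le R\Gamma\,\bar P_{-c}(\tau)$. Since $D\ge0$, we may now also include the nodes at and after stopping:

$$\mathcal D\le R\Gamma\sum_{c\in C(y)}\ \sum_{\tau\text{ asks about }c}\bar P_{-c}(\tau)\,D(\tau).\tag{6}$$

Neither the weights nor the range of this sum depend on $(m,M,j)$.

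**Step 6: telescope within each context.** Fix values $x_{-c}$ for all keys other than $K_c$. The nodes consistent with $x_{-c}$ form a subtree that branches only at questions about $c$. The sets $S_c$ at its leaves form a partition $\mathcal Z_c(x_{-c})$ of the key values. The sum of $D(\tau)$ over its questions about $c$ telescopes to $\sum_{S\in\mathcal Z_c(x_{-c})}\Psi_c(S)$, because $\Psi_c$ vanishes on the whole key space.

The weight $\bar P_{-c}(\tau)$ is the probability that $x_{-c}$, drawn from the mixture $\bar P$, is consistent with $\tau$. Averaging (6) over $(m,M,j)$ and applying Lemma 1 for each $x_{-c}$ therefore gives

$$\mathbb E\,\mathcal D\le\frac{2R\Gamma B}{n}\sum_{c\in C(y)}\mathbb E_{x_{-c}\sim\bar P}\,H_\mu\bigl(\mathcal Z_c(x_{-c})\bigr).\tag{7}$$

**Step 7: bound the entropies.** Let $q_c(x)$ be the number of questions about $c$ on the key $x$, so that $\sum_cq_c(x)\le Q$. For fixed $x_{-c}$, the answers about $c$ form a prefix code for $\mathcal Z_c(x_{-c})$. Hence

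$$H_\mu\bigl(\mathcal Z_c(x_{-c})\bigr)\le\ln2\cdot\mathbb E_{x_c\sim\mu}\,q_c(x).$$

If $\beta=b$, then $\mu\le P_{m',c}/b$ for every $m'$. The sum in (7) is then at most

$$\frac{\ln2}{b}\,\mathbb E_{x\sim\bar P}\sum_cq_c(x)\le\frac{Q\ln2}{\beta}.$$

If $\beta=\varepsilon/T$, the sum has at most $T$ terms, each at most $Q\ln2$, and the same bound follows. In both cases,

$$\mathbb E\,\mathcal D\le2\ln2\cdot\frac{R\Gamma^2Q}{n}=2\varepsilon^2\ln2 .$$

**Step 8: conclude.** By Pinsker's and Jensen's inequalities,

$$\mathbb E\,\bigl|P_m(E_m)-\hat P_m(E_m)\bigr|\le\sqrt{\mathbb E\,\mathcal D/2}\le\varepsilon .$$

Together with (4), this shows that the list contains the author with probability at least $1-\eta_y-4\varepsilon$. Averaging over the regular texts gives $1-\eta-4\varepsilon$. ∎

### C.2 Proof of Theorem 2

The attacker runs the local decoder on the surrogate key and returns its output. Under both $P_m$ and $\hat P_m$, the cells of different contexts are independent. The divergence between the two laws of the tuple of cells is therefore $\sum_c\sum_{S\in\mathcal Z_c}\Psi_c(S)$. By Lemma 1, its mean is at most

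$$\frac{2B}{n}\sum_c\ln|\mathcal Z_c|\le\frac{2BQ\ln2}{n}.$$

Pinsker's and Jensen's inequalities show that the output is $m$ with probability at least $1-\eta_y-\sqrt{BQ/n}$. Average over the regular texts. The most probable identifier does at least as well. ∎

## D Proof of Theorem 3

**Step 1: define one list for each guess of the identifiers.** Reserve $n_0=\lceil\Gamma^2Q/\varepsilon^4\rceil$ accounts, with unknown identifiers $M$. Every text below is scored under these accounts with fresh coins. For $\tilde M\in\mathcal M^{n_0}$, let $\mathcal L_{\tilde M}(y)$ be the list of Theorem 1 computed as if the identifiers were $\tilde M$. Take it to be empty if the coins are impossible under $\tilde M$. Every such list has at most $\varepsilon N$ entries.

Given $(K,M)$, let $\pi_w(m)$ be the probability that $w\in\mathcal L_M(y)$ for a text $y$ by $m$. Let $\bar\pi_w$ be its average over $m$. Then $\sum_w\bar\pi_w\le\varepsilon N$, and Theorem 1 gives

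$$\mathbb E\,[\pi_m(m)-\bar\pi_m]\ge1-\eta-5\varepsilon.\tag{8}$$

**Step 2: define one test for each guess.** Generate $s$ background texts, one from each of $s$ further accounts. For an identifier $w$, compute the fraction of the suspect's texts whose list $\mathcal L_{\tilde M}$ contains $w$, and subtract the same fraction for the background texts. The test $\mathcal T_{\tilde M}$ selects a $w$ that maximizes this difference. It accepts the challenge if and only if the challenge's list contains $w$.

Consider $\tilde M=M$, and condition on $K$, $M$ and the suspect $m$. The $2s$ lists are independent, and the difference for $w$ has mean $\pi_w(m)-\bar\pi_w$. By Hoeffding's inequality, all $N$ differences are within $\varepsilon$ of their means, except with probability

$$2Ne^{-s\varepsilon^2}\le\varepsilon/2 .$$

In that case the selected $w$ satisfies $\pi_w(m)-\bar\pi_w\ge\pi_m(m)-\bar\pi_m-2\varepsilon$. Otherwise the loss is at most $2$. By (8), the advantage of $\mathcal T_M$ is at least $1-\eta-8\varepsilon$.

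**Step 3: select a test by rehearsal.** Put $\nu=\lceil2\varepsilon^{-2}\ln(4N^{n_0}/\varepsilon)\rceil$. The attacker rehearses the game $\nu$ times, each time with two new accounts of its own. One acts as the suspect and the other as the independent author. Each rehearsal uses the same background texts and produces a challenge of both kinds. For each $\tilde M$, it yields a difference of acceptance indicators in $[-1,1]$.

Condition on $K$, $M$, the background texts and their coins. The rehearsals are then independent copies of the real game. By Hoeffding's inequality, all $N^{n_0}$ empirical advantages are within $\varepsilon$ of the conditional advantages, except with probability

$$2N^{n_0}e^{-\nu\varepsilon^2/2}\le\varepsilon/2 .$$

The attacker uses the test with the best empirical advantage. Compared with $\mathcal T_M$, it loses at most $2\varepsilon$ on the good event and at most $2$ otherwise. Its advantage is therefore at least $1-\eta-11\varepsilon$. It uses $n_0+s+2\nu=O(\Gamma^2QL/\varepsilon^6)$ accounts. ∎

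## E Proof of Theorem 4

**Step 1: define the scheme.** Let $2^d$ be the largest power of two not exceeding $Q/(2\kappa)$, and define $a$ by $a+d=\lceil\log_2(n/\varepsilon)\rceil$. The hypotheses give $a,d\ge0$ and $1\le a+d\le L$, as well as

$$n\,2^{-(a+d)}\le\varepsilon,\qquad 2^a\le\frac{8\kappa n}{\varepsilon Q}.\tag{9}$$

Call the first $a$ bits of an identifier its *group* and the first $a+d$ bits its *prefix*. Extend each identifier by setting $m_J=1$ for $L<J\le2L$.

The key of a context consists of a uniform position $J\in[2L]$ and independent uniform colorings $\chi^\alpha:\mathcal V\to\{0,1\}$. There is one coloring for $\alpha=*$ and one for each prefix $\alpha$. The green list of $m$ is

$$\{v:\chi^\alpha(v)=m_J\},\qquad \alpha=\begin{cases}*,&J\le a,\\ \text{the prefix of }m,&J>a.\end{cases}$$

Every position is marked with additive bias $\delta$. Given $J$, every green list is a uniformly random subset of $\mathcal V$. Together with Appendix A, this proves the first claim.

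**Step 2: bound the probability of a green token.** Condition on the prefix of the text and on $J$. Let $p$ be the base distribution and $g$ the base mass of the green list. The context is new, so $\mathbb Eg=1/2$ and

$$\mathbb E[g(1-g)]=\frac14\Bigl(1-\sum_vp(v)^2\Bigr)\ge\frac18 .$$

Given the list, the token is green with probability

$$\frac{e^\delta g}{1+(e^\delta-1)g}\ge g+(1-e^{-\delta})\,g(1-g).$$

It is therefore green with probability at least $1/2+\Delta$.

**Step 3: define the decoder.** The decoder reads $J_t$ at every token and then works in three phases.

1. It decodes each of the first $a$ bits by a majority vote over the tokens at that position, using $\chi^*$.
2. It runs a sequential test (Wald, 1945) for each of the $2^d$ prefixes $\alpha$ in the decoded group. The test goes through the tokens with $J_t>L$, adds $\chi^\alpha(y_t)-\frac12-\frac\Delta2$ to a running sum, and rejects $\alpha$ as soon as the sum falls below $-h$. The decoder abstains if this phase would need more than $T+\kappa2^d$ questions, or if the number of surviving prefixes is not one.
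3. It decodes the remaining bits by majority votes, using the coloring of the surviving prefix.

Phases 1 and 3 together ask at most $T$ questions. The total is at most $T(\lceil\log_22L\rceil+2)+\kappa2^d\le Q$.

**Step 4: bound the error.** We define four bad events using the true group and prefix. The decoder is correct if none of them occurs. We use Hoeffding's lemma: a variable $Y$ with range of length one satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2/8}$.

*A majority is wrong or tied.* For a fixed bit, let $X_t$ be $+1$ for a correct vote, $-1$ for a wrong vote, and $0$ for a token at another position. Choose $\lambda>0$ with $e^{2\lambda}=(1+2\Delta)/(1-2\Delta)$. By Step 2,

$$\mathbb E[e^{-\lambda X_t}\mid\text{past}]\le1-\frac{1-\sqrt{1-4\Delta^2}}{2L}\le1-\frac{\Delta^2}L .$$

Some majority therefore fails with probability at most $Le^{-T\Delta^2/L}\le\eta/4$.

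*The true prefix is rejected.* Its increments have conditional mean at least $\Delta/2$. If $\Sigma_t$ is the running sum, Hoeffding's lemma shows that $e^{-4\Delta\Sigma_t}$ is a supermartingale. By the maximal inequality, rejection has probability at most $e^{-4\Delta h}=\eta/4$.

*A false prefix survives.* Its colorings are independent of the text and the positions, and the contexts are distinct. The colors it reads are therefore independent fair bits. Each token has $J_t>L$ with probability $1/2$, independently. For the sum $\Sigma_T$ over the whole text, Hoeffding's lemma gives

$$\mathbb Ee^{2\Delta\Sigma_T}\le\Bigl(\frac{1+e^{-\Delta^2/2}}2\Bigr)^T\le e^{-T\Delta^2/8}.$$

Survival requires $\Sigma_T\ge-h$. Some false prefix therefore survives with probability at most

$$2^Le^{2\Delta h}e^{-T\Delta^2/8}\le2^L(4/\eta)^{1/2}(\eta/4)^{2L}\le\eta/4 .$$

*Phase 2 exceeds its budget.* For a false prefix, each increment has mean $-\Delta/2$, and the stopped sum is at least $-h-1$. By Wald's identity, its test asks at most $2(h+1)/\Delta$ questions in expectation. By Markov's inequality, the false prefixes together ask more than $\kappa2^d$ questions with probability at most $\eta/4$. The true prefix asks at most $T$.

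This proves the second claim.

**Step 5: bound the attacker's success.** Fix $M$, and let $U$ be the set of prefixes of its identifiers. Give the attacker, at every context, the position $J$, the coloring $\chi^*$, and all $\chi^\alpha$ with $\alpha\in U$. This determines everything that its accounts can return.

By (9), the author's prefix lies in $U$ with probability at most $\varepsilon$. Consider an author whose prefix is not in $U$. At a context with $J\le a$, the green list is determined by the revealed information and the author's group. At a context with $J>a$, it is a uniform subset of $\mathcal V$, independent of the revealed information and of the other contexts. The joint law of the text and the revealed information is therefore the same for all such authors in one group.

If the attacker's list has at most $A'$ entries, then the probabilities of listing these authors sum to at most $A'$ within each of the $2^a$ groups. The success probability is thus at most

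$$\varepsilon+\frac{2^aA'}{N}.$$

For $A'\le\varepsilon^2NQ/(8\kappa n)$, the second term is at most $\varepsilon$ by (9). This proves the third claim. ∎
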